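# Limit Points of the Evolution Partial Differential Equation with Arbitrary Definite Conditions: A Short Proof

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **Zhang, Yong and Qian proposed an Evolution Partial Differential Equation (EPDE) for Optimal Control Problems (OCPs). Using a penalty-type Lyapunov functional, they argued that it attains the feasibility and optimality conditions from any initial guess. A shorter proof is given here, based on one integration by parts and one integration in the variation time. As in their work, the evolution is assumed to exist for all time, with bounded horizon and bounded costate. Then the infeasibility decays exponentially, every uniform limit point satisfies both sets of conditions, and the optimality residual is integrable unless the performance index tends to minus infinity. The residual tends to zero if the controls are also bounded and equicontinuous. An example shows that the original hypotheses alone do not force it to zero, so that stronger reading of the original theorem is false.**

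*Key words:* Optimal control, variation evolution, evolution partial differential equation, costate, limit point.

## I. INTRODUCTION

An Optimal Control Problem (OCP) can seldom be solved in closed form. Most numerical methods either discretize it into a nonlinear program or solve the boundary-value problem given by its optimality conditions [1]. Another approach moves a guess along a differential equation whose equilibria satisfy those conditions. For nonlinear programs, such equations with built-in restoration of the constraints go back to Tanabe [2] and Yamashita [3]. For OCPs, gradient flows on feasible trajectories are analyzed by Scagliotti [4].

The Variation Evolving Method (VEM) belongs to this family. Its compact form [5] evolves the states and controls along a variation time $\tau$ by an Evolution Partial Differential Equation (EPDE), and needs a feasible initial guess. In Ref. [6], Zhang, Yong and Qian modify the EPDE to accept any guess. Their Theorem 1 asserts that the feasibility and optimality conditions are met as $\tau\to+\infty$. The proof builds a non-smooth penalty functional with two tuned weights, argues that the optimum minimizes it, estimates its derivative, and invokes an infinite-dimensional Lyapunov lemma stated without proof. Ref. [7] treats terminal constraints in the same way. The closest finite-dimensional analysis is Ref. [8], which solves the constraint dynamics explicitly and bounds the integral of the residual, again through a penalty function.

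This paper shows that no penalty is needed. The infeasibility decays exponentially, so it can add only a finite amount to the performance index, and the index itself may be used. Ref. [6] names no mode of convergence, but speaks of the value of the variables at $\tau=+\infty$. We prove its assertion for that value, understood as a uniform limit, and more generally for every uniform limit point. We do not prove that a limit always exists or that the optimality residual always tends to zero. Both statements are false under the hypotheses of Ref. [6], as Example 2 shows.

Throughout, the evolution is assumed to exist for all $\tau\ge0$, with bounded horizon and bounded costate. Section II isolates the principle of the proof. Section III recalls the equations, proves the theorem and derives its consequences. Section IV gives one application and two examples that mark the limits of the result.

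## II. PRINCIPLE OF THE PROOF

The Lyapunov lemma is replaced by the following elementary fact. Its ideas are known. The alternative in i) is familiar from gradient methods with errors [9], and the argument for ii) is the one behind Barbălat's lemma [10] and the integral-invariance principle [11]. A prime denotes differentiation in $\tau$.

**Lemma 1**: Let $Z$ be a subset of a normed space $X$, and let $F:Z\to X$, $J:Z\to\mathbb R$ and $R:Z\to[0,\infty)$ be continuous. Suppose that a solution $z:[0,\infty)\to Z$ of $z'=F(z)$ makes $J(z(\tau))$ continuously differentiable, with

$$J'\le -R+Ce^{-a\tau} \tag{1}$$

for constants $C\ge0$ and $a>0$. Then

i) either $J\to-\infty$ or $\int_0^\infty R\,\mathrm d\tau<\infty$;

ii) if $\tau_j\to\infty$ and $z(\tau_j)\to z^*\in Z$, then $R(z^*)=0$.

Proof: Integrating Eq. (1) gives

$$J(z(\tau))+\int_0^\tau R\,\mathrm d\sigma\le J(z(0))+C/a,$$

which proves i). In ii), $J(z(\tau_j))$ has a finite limit, so $R$ is integrable. Suppose that $R(z^*)>0$. By continuity, there are $r,\rho,M>0$ such that $R\ge\rho$ and $\|F\|\le M$ within distance $2r$ of $z^*$. For large $j$, the point $z(\tau_j)$ is within $r$ of $z^*$, so the solution stays within $2r$ for a further time $r/M$. Thus $\int_{\tau_j}^\infty R\,\mathrm d\tau\ge\rho r/M$ for all large $j$, which contradicts integrability. ■

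## III. MODIFIED EVOLUTION PARTIAL DIFFERENTIAL EQUATION

The problem is that of Ref. [6].

**Problem 1**: Minimize

$$J=\varphi(x(t_f),t_f)+\int_{t_0}^{t_f}L(x,u,t)\,\mathrm dt \tag{2}$$

over the terminal time $t_f$ and the $C^1$ controls $u(t)\in\mathbb R^m$, where the state $x(t)\in\mathbb R^n$ obeys the feasibility conditions

$$\dot x=f(x,u,t),\qquad x(t_0)=x_0. \tag{3}$$

Here $L$ is $C^1$, $\varphi$ is $C^2$, and $f$ is $C^1$ and Lipschitz. A minimum $\hat J$ is assumed to exist.

### A. Former results

For a triple $z=(x,u,t_f)$, feasible or not, define the errors

$$e_0=x(t_0)-x_0,\qquad e_f=\dot x-f(x,u,t).$$

Let $\Phi(t,s)$ be the state transition matrix of $f_x$. With all functions evaluated along $z$, put

$$p_f(t)=\varphi_x(t)+\int_t^{t_f}\Phi^{\mathrm T}(\sigma,t)\left(L_x+\varphi_{tx}+\varphi_{xx}\dot x+f_x^{\mathrm T}\varphi_x\right)(\sigma)\,\mathrm d\sigma, \tag{4}$$

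$$p_u=L_u+f_u^{\mathrm T}p_f,\qquad h=\left(L+\varphi_t+\varphi_x^{\mathrm T}\dot x\right)\Big|_{t_f}. \tag{5}$$

Our $p_u$ is written $\bar p_u$ in Ref. [6]. The evolution equations, numbered (27), (32) and (33) there, are

$$x'(t)=-\Phi(t,t_0)K_0e_0+\int_{t_0}^t\Phi(t,s)\left(f_uu'-K_fe_f\right)(s)\,\mathrm ds, \tag{6}$$

$$u'=-Kp_u,\qquad t_f'=-kh, \tag{7}$$

where $K$, $K_0$ and $K_f$ are positive-definite matrices and $k>0$. For a feasible triple, the optimality conditions (18) and (19) of Ref. [6] read

$$p_u=0\ \text{ on }(t_0,t_f),\qquad h=0. \tag{8}$$

They are equivalent to the vanishing of the residual

$$R=\int_{t_0}^{t_f}p_u^{\mathrm T}Kp_u\,\mathrm dt+kh^2. \tag{9}$$

A fixed terminal time is covered by taking $k=0$ and dropping the condition $h=0$.

Since the horizon moves, the meaning of a solution must be specified. Let $I=[t_0,T]$ contain all the horizons. Ref. [6] also needs such a bound, to choose the positive constant in its Eq. (37). Set

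$$Z=C^1(I;\mathbb R^n)\times C(I;\mathbb R^m)\times I,$$

with the usual supremum norms. An *evolution* is a $C^1$ curve $z:[0,\infty)\to Z$ that satisfies Eqs. (6) and (7) on $I$. In this way a point already carries values when it enters a growing horizon. Remark 1 treats another convention.

Solutions of linear differential equations depend continuously on their coefficients. Hence $J$, $R$ and the right sides of Eqs. (6) and (7) are continuous on $Z$.

### B. Variation of the performance index

The next lemma is the classical adjoint computation [12], with the errors retained. That $p_f$ is the costate was observed for feasible triples in Ref. [5].

**Lemma 2**: Along any $C^1$ curve in $Z$,

$$J'=h\,t_f'+p_f(t_0)^{\mathrm T}e_0'+\int_{t_0}^{t_f}\left(p_u^{\mathrm T}u'+p_f^{\mathrm T}e_f'\right)\mathrm dt. \tag{10}$$

Proof: Differentiate Eq. (4) in $t$, using $\partial_t\Phi(\sigma,t)=-\Phi(\sigma,t)f_x(t)$. The second derivatives of $\varphi$ cancel, leaving

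$$\dot p_f=-L_x-f_x^{\mathrm T}p_f,\qquad p_f(t_f)=\varphi_x(t_f). \tag{11}$$

By the definition of $e_f$, we have $\dot x'=f_xx'+f_uu'+e_f'$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\left(p_f^{\mathrm T}x'\right)=-L_x^{\mathrm T}x'+p_f^{\mathrm T}\left(f_uu'+e_f'\right). \tag{12}$$

On the other hand, Eq. (2) gives

$$J'=h\,t_f'+\left(p_f^{\mathrm T}x'\right)\Big|_{t_f}+\int_{t_0}^{t_f}\left(L_x^{\mathrm T}x'+L_u^{\mathrm T}u'\right)\mathrm dt.$$

Evaluate the middle term by integrating Eq. (12) from $t_0$, where $x'(t_0)=e_0'$. This yields Eq. (10). ■

### C. Mathematical validation

Ref. [6] assumes two bounds. We need only the first, and only along the evolution.

**Assumption 1**: There is a constant $d$ such that $|p_f(t,\tau)|\le d$ for all $\tau\ge0$ and $t\in[t_0,t_f(\tau)]$.

A *limit point* of an evolution is a limit of $(x,u,t_f)$ along some sequence $\tau_j\to\infty$, with $x$ and $u$ converging uniformly on $I$.

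**Theorem 1:** Let an evolution start from any initial guess and satisfy Assumption 1. Then

i) there are constants $E\ge0$ and $a>0$ such that $|e_0|\le Ee^{-a\tau}$ and $\max_I|e_f|\le Ee^{-a\tau}$;

ii) either $J\to-\infty$ or $\int_0^\infty R\,\mathrm d\tau<\infty$;

iii) every limit point satisfies the feasibility conditions (3) and the optimality conditions (8). In particular, so does the uniform limit at $\tau=+\infty$ whenever it exists.

Proof: Eq. (6) is the variation-of-constants formula for $\dot x'=f_xx'+f_uu'-K_fe_f$ with $x'(t_0)=-K_0e_0$. In other words,

$$e_0'=-K_0e_0,\qquad e_f'=-K_fe_f. \tag{13}$$

Choose $a>0$ with $v^{\mathrm T}K_0v\ge a|v|^2$ and $v^{\mathrm T}K_fv\ge a|v|^2$ for all $v$. Each error satisfies $(|e|^2)'\le-2a|e|^2$, which proves i) without Assumption 1.

Insert Eqs. (7) and (13) into Eq. (10). By i) and Assumption 1,

$$J'=-R-p_f(t_0)^{\mathrm T}K_0e_0-\int_{t_0}^{t_f}p_f^{\mathrm T}K_fe_f\,\mathrm dt\le-R+Ce^{-a\tau}, \tag{14}$$

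where $C=dE\left(\|K_0\|+(T-t_0)\|K_f\|\right)$. Lemma 1 gives ii).

Finally, let $z^*=(x^*,u^*,t_f^*)$ be a limit point along $\tau_j$. By i), $x(t_0)$ tends to $x_0$, and $\dot x=f+e_f$ tends uniformly to $f(x^*,u^*,t)$ along this sequence. Hence $z^*$ is feasible and $z(\tau_j)\to z^*$ in $Z$. Lemma 1 gives $R(z^*)=0$. ■

**Remark 1**: Ref. [6] prescribes no values for points that enter the horizon, but its Eqs. (44) and (45) treat the terminal error $e_f(t_f(\tau),\tau)$ as obeying Eq. (13). One may adopt this rule instead, for solutions defined only on the moving horizon and smooth up to its end. Following a line $t=\text{const}$ back to $\tau=0$ or to the moving end then gives i) on the horizon. Eq. (14) uses only values on the horizon, so ii) is unchanged. If the solution converges uniformly on the moving horizon as $\tau\to\infty$, its limit is feasible by i). It also has $R=0$, because an integrable function cannot have a positive limit.

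### D. Convergence of the residual

The proof of the theorem is complete. We now record what it implies for $R$ when no limit is known to exist.

**Corollary 1**: In the setting of Theorem 1:

i) Unless $J\to-\infty$, the residual tends to zero as $\tau\to\infty$ outside a set of arbitrarily small measure.

ii) The case $J\to-\infty$ cannot occur if $L$ and $\varphi$ are bounded below. Nor can it occur if the bound in Assumption 1 holds for every triple in $Z$.

iii) If the controls $u(\cdot,\tau)$ are uniformly bounded and equicontinuous, every sequence $\tau_j\to\infty$ has a subsequence that yields a limit point, and $R\to0$ with no exceptional set.

Proof: i) Given $\varepsilon>0$, choose $s_j$ with $\int_{s_j}^\infty R\,\mathrm d\tau\le\varepsilon4^{-j}$ for $j\ge1$. The union of the sets $\{\tau\ge s_j:R>2^{-j}\}$ has measure at most $\varepsilon$, and $R\to0$ outside it.

ii) The first claim follows from the bounded horizon. For the second, fix a triple with errors $e_0$ and $e_f$. Keep $u$ and $t_f$, and for $0\le\theta\le1$ solve

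$$\dot y=f(y,u,t)+\theta e_f,\qquad y(t_0)=x_0+\theta e_0.$$

Since $f$ is $C^1$ and Lipschitz, this gives a $C^1$ curve in $Z$ from a feasible triple to the given one. The feasible triple has $J\ge\hat J$, by uniform approximation of $u$ with $C^1$ controls. Integrating Eq. (10) in $\theta$ shows that the given triple satisfies

$$J\ge\hat J-d\left(|e_0|+\int_{t_0}^{t_f}|e_f|\,\mathrm dt\right).$$

The right side is bounded along the evolution.

iii) The errors are bounded, so Gronwall's inequality applied to $\dot x=f+e_f$ bounds $x$, and hence $\dot x$. The Arzelà–Ascoli theorem supplies the subsequence. As in the proof of Theorem 1, it converges in $Z$ to a point with $R=0$. Since the sequence was arbitrary, $R\to0$. ■

## IV. ILLUSTRATIVE EXAMPLES

We first verify all the assumptions for a class that contains the linear example computed in Ref. [6].

**Example 1**: Let $\dot x=Ax+bu$ with scalar $u$ and fixed $t_f=T$, and let

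$$J=\tfrac12x(T)^{\mathrm T}Sx(T)+\tfrac12\int_{t_0}^{T}\left(x^{\mathrm T}Qx+ru^2\right)\mathrm dt,$$

where $S$ and $Q$ are symmetric positive semi-definite and $r>0$.

The right sides of Eqs. (6) and (7) are continuous and affine in $(x,u)$, so every guess generates an evolution. Its errors decay by Eq. (13). Gronwall's inequality for the state equation and for Eq. (11) gives

$$\max_I|x|+\max_I|p_f|\le c_1\left(1+\|u\|_{L^2}\right)\le c_2(1+J),$$

with constants independent of $\tau$. The equality in Eq. (14) then yields $J'\le c_3e^{-a\tau}(1+J)$. Hence $J$, $x$, $p_f$ and $\dot p_f$ are bounded, and Assumption 1 holds. Moreover,

$$u(t,\tau)=e^{-Kr\tau}u(t,0)-K\int_0^\tau e^{-Kr(\tau-\sigma)}b^{\mathrm T}p_f(t,\sigma)\,\mathrm d\sigma$$

is bounded and equicontinuous in $t$, so Corollary 1 iii) applies. On feasible triples, $J$ is strictly convex in $u$, with gradient $p_u$ by Lemma 2. The only limit point is therefore the minimizer, and the evolution converges to it uniformly from every guess.

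The next example meets all the hypotheses of Ref. [6], yet its residual does not tend to zero.

**Example 2**: Let $\dot x=u$ and $x(0)=0$, with free $t_f$ and

$$J=\int_0^{t_f}(1+\cos u)\,\mathrm dt.$$

The minimum is attained by $u\equiv\pi$. Since $L_x=0$ and $\varphi=0$, both quantities bounded in Assumption 1 of Ref. [6] vanish for every triple. With $K=k=1$, Eq. (7) becomes

$$u'=\sin u,\qquad t_f'=-h=-\left(1+\cos u(t_f)\right).$$

Put $w(\tau)=\tau^2\sin\tau$ and $v=2/(1+w^2)$. The function $v$ is a textbook example of an integrable function that does not tend to zero. Indeed, for $j\ge1$ and $|\tau-j\pi|\le\pi/2$ we have $|w|\ge j^2|\tau-j\pi|$, so this interval contributes at most $2\pi/j^2$ to the integral of $v$. Thus

$$t_f(\tau)=1+\int_\tau^\infty v\,\mathrm d\sigma$$

decreases strictly from $T=t_f(0)$ to $1$. Define $g$ on $[0,T]$ by

$$g=0\ \text{ on }[0,1],\qquad g(t_f(\tau))=e^{-\tau}w(\tau).$$

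At $t=t_f(\tau)$, its derivative is $-(e^{-\tau}w)'/v=O(\tau^6e^{-\tau})$ as $\tau\to\infty$. Both $g$ and $\dot g$ therefore tend to zero as $t\downarrow1$, and $g$ is $C^1$. Now set

$$u(t,\tau)=2\arctan\left(e^\tau g(t)\right),\qquad x(t,\tau)=\int_0^tu(s,\tau)\,\mathrm ds.$$

The errors vanish, Eq. (6) holds, and $u'=\sin u$. At the terminal time $u=2\arctan w$, so $h=v=-t_f'$. This is a feasible evolution with bounded states and controls. Its horizon only shrinks, so the convention for entering points plays no role.

However, $h=2$ at every $\tau=j\pi$. Thus the exceptional set in Corollary 1 i) cannot be removed, and equicontinuity cannot be dropped from Corollary 1 iii). On the limiting horizon $[0,1]$, the pointwise limit is $x=u=0$, which also has $h=2$. Hence Theorem 1 iii) fails for pointwise limits, and this evolution has no uniform limit point.

The last example shows that the first alternative in Theorem 1 ii) can occur.

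**Example 3**: Let $\dot x=0$, $x(0)=0$ and $\varphi=0$, with fixed $t_f=1$ and

$$L=-u\,\chi(xe^u),\qquad \chi(y)=y(2-y).$$

Every feasible triple has $J=0$ and is optimal. Take $K=K_0=K_f=1$, and let $x=e^{-\tau}$ and $u=\tau$ for all $t$. Then $xe^u=1$, where $\chi$ has value one and slope zero. It follows that $L_x=0$, $p_f=0$ and $p_u=-1$. This is an evolution satisfying Assumption 1, with $J=-\tau$ and $R=1$ for all $\tau$.

## V. CONCLUSION

The modified EPDE can be analyzed with the performance index alone, because the infeasibility contributes only an integrable term to its derivative. Consider an evolution that exists for all variation times, with bounded horizon and bounded costate. Whatever the initial guess, its errors decay exponentially and every uniform limit point satisfies the feasibility and first-order optimality conditions. No penalty functional, tuned weights or infinite-dimensional stability theorem is required. The residual need not tend to zero under these hypotheses alone, but it does when the controls remain bounded and equicontinuous.
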